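# Sharp minimax asymptotics beyond the breakdown point: list decoding a Gaussian mean under adaptive contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

When at most half of the observations are clean, a mean can be located only up to a list. We find sharp asymptotics for the minimax error of such lists. The clean law is a $d$-dimensional Gaussian with identity covariance, and an adversary inspects the $\alpha n$ clean points before adding the rest. We first let $n\to\infty$ with $d/n\to\gamma$, allowing any list size that does not grow with $n$. Call the limiting minimax radius $R(\alpha,\gamma)$, and put $\nu=\gamma/\alpha^2$ and $S=\log(1/\alpha)$. For $\alpha\le1/2$ there are three regimes.

- If $\nu/S\to\infty$, then $R^2\sim(1+2\sqrt{\alpha(1-\alpha)})\,\nu$.
- If $\alpha\to0$ and $\nu/S\to\kappa\in(0,\infty)$, then $R^2\sim t\nu$, where $t>1$ solves $t-1-\log t=2/\kappa$.
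- If $\nu/S\to0$, then $R\sim\sqrt{2S+\Lambda}-\sqrt\Lambda$, where $\Lambda=\max\{0,\log(1/\nu)\}$.

Up to subsequences, these cover every way in which $(\alpha,\gamma)$ can leave the compact subsets of $(0,1/2]\times(0,\infty)$. On the whole range we determine $R$ up to a universal factor.

The effective sample size is thus $\alpha^2n$, although $\alpha n$ observations are clean. In particular, for any fixed list size of at least $2/\alpha$, error $O(\sqrt{\log(1/\alpha)})$ is attainable in this limit exactly when $n/d$ is at least of order $1/(\alpha^2\log(1/\alpha))$. The estimators are not claimed to be computationally efficient.

## 1 Introduction

Below the breakdown point, an adversary who replaces $\ell<n/2$ observations reduces the effective sample size to $n-2\ell$. Peng and Neykov [2] proved this for Gaussian means, and Hammami [3] extended it to general covariance. Schubr [1] obtained exact limiting constants in several models as the corrupted fraction increases to one half.

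From one half onward the estimator must return a list. Charikar, Steinhardt and Valiant [4] initiated list-decodable mean estimation. With clean fraction $\alpha$, they obtained error $\widetilde O(\alpha^{-1/2})$ from about $d/\alpha$ observations. For Gaussians, Diakonikolas, Kane and Stewart [5] showed that the optimal error of short lists is of order $\sqrt{\log(1/\alpha)}$ when the sample is large enough. Chen, Compton, Kane and Li [7] showed that lists of size $\exp(O(\log^2(1/\alpha)/r^2))$ reach any error $r$, again with enough data.

**Open questions addressed.** What replaces $n-2\ell$ beyond the breakdown point? How many observations per dimension does a given error require, and can a longer list make up for a smaller sample? What are the leading constants?

In our model, $k=\lfloor\alpha n\rfloor$ points are drawn independently from $N(\theta,I_d)$, where $d=\lfloor\gamma n\rfloor$ and $\theta\in\mathbb R^d$. An adversary who knows $\theta$, sees these points and may randomize adds $n-k$ more. The estimator receives the resulting multiset and returns at most $L$ vectors.

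A radius $r$ is *attainable* if some sequence of estimators returns a vector within $r$ of $\theta$ with probability tending to one as $n\to\infty$, uniformly over $\theta$ and the adversary. Let $R_L(\alpha,\gamma)$ be the infimum of the attainable radii, and set
$$R(\alpha,\gamma)=\inf_{L<\infty}R_L(\alpha,\gamma).$$
A lower bound on $R$ therefore applies to every fixed list size.

**Main results.** Throughout, $0<\alpha\le1/2$.

1. *The sampling regime* (Theorem 2.1(i)). When $d/(\alpha^2n)$ dominates $\log(1/\alpha)$, the squared radius is asymptotic to $(1+2\sqrt{\alpha(1-\alpha)})\,d/(\alpha^2n)$. This expression is a lower bound at every $(\alpha,\gamma)$.

2. *The crossover* (Theorem 2.1(ii)). When the two quantities are comparable and $\alpha\to0$, the leading constant is given by the inverse of the chi-square rate function.

3. *Large samples* (Theorem 2.1(iii)). Past the crossover, the radius decreases only logarithmically in $n/d$. For fixed $\alpha$ and $r\to0$, error $r$ needs $n/d=\exp\{(1+o(1))\log^2(1/\alpha)/r^2\}$, and this ratio suffices.

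4. *All parameters and short lists* (Theorem 2.2). We find the order of $R$ everywhere. For each fixed $L\ge2/\alpha$, we also find the order of $n/d$ needed for error $O(\sqrt{\log(1/\alpha)})$.

**Relation to earlier work.** The limits in [1] rest on a reduction to two candidates, and the symmetrization in [2] confuses two parameters. A list defeats any two-point construction. We instead build one data set containing exact Gaussian samples around arbitrarily many nearly orthogonal means.

An upper bound of order $d/(\alpha^2n)+\log(1/\alpha)$ on the squared error follows from the resilience method of Steinhardt, Charikar and Valiant [6]. To our knowledge, the necessity of the factor $\alpha^{-2}$ and the three sharp formulas are new. Our lower bounds also hold under the replacement cap of [1] with $\ell=n-k$, since that adversary can overwrite a fixed set of $\ell$ observations.

**Notation.** Put
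$$\delta=\gamma/\alpha,\qquad \nu=\gamma/\alpha^2,\qquad S=\log(1/\alpha),\qquad \Lambda=\max\{0,\log(1/\nu)\}.$$
Thus $d/k\to\delta=\alpha\nu$. For $x\ge0$, let $t(x)\ge1$ solve $t-1-\log t=x$. This function is increasing and concave, with $1+x\le t(x)\le2+2x$ and $t(x)\sim x$ at infinity.

The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The symbols $o_n(1)$ and $o_{\mathbb P}$ refer to $n\to\infty$ with all other parameters fixed. The symbols $o(1)$ and $\sim$ refer to a subsequent limit in $(\alpha,\gamma)$.

## 2 The limiting radius beyond breakdown

This part states the results. Sections 3 and 4 give the lower bounds, and Sections 5 and 6 give the upper bounds.

**Theorem 2.1.** *Let $(\alpha,\gamma)$ run through a sequence in $(0,1/2]\times(0,\infty)$.*

*(i) If $\nu/S\to\infty$, then $R^2\sim\bigl(1+2\sqrt{\alpha(1-\alpha)}\bigr)\,\nu$.*

*(ii) If $\alpha\to0$ and $\nu/S\to\kappa\in(0,\infty)$, then $R^2\sim t(2/\kappa)\,\nu$.*

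*(iii) If $\nu/S\to0$, then $R\sim\sqrt{2S+\Lambda}-\sqrt\Lambda$.*

Parts (i) and (iii) allow $\alpha$ to be fixed.

**Theorem 2.2.** *The following hold for all $0<\alpha\le1/2$ and $\gamma>0$.*

*(a)* $\;0\le R-(\sqrt\alpha+\sqrt{1-\alpha})\sqrt\nu\le\sqrt{1/\alpha-1}$.

*(b) $R^2\asymp\nu+S^2/(S+\Lambda)$, with universal constants.*

*(c) For every integer $L\ge2/\alpha$,* $\;\nu\le R_L^2\le16\{\nu+\log(2e/\alpha)\}$.

At $n=d/\alpha$ we have $\nu=1/\alpha$. The error of about $\alpha^{-1/2}$ in [4] is therefore unavoidable at that sample size, even for Gaussian data and arbitrarily long fixed lists. Rates that are logarithmic in $n/d$, as in Theorem 2.1(iii), also arise from tail comparisons in missing-data models [9, 10].

## 3 Many Gaussian samples in one data set

This part proves the lower bound in Theorem 2.2(a) by a linear construction.

### 3.1 A criterion

A *standard sample* consists of $k$ independent $N(0,I_d)$ vectors. A random multiset is *nearly standard* if it can be coupled with a standard sample so that their symmetric difference has $o_{\mathbb P}(n)$ elements.

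**Lemma 3.1.** *Fix $\rho,c>0$. Suppose that for every fixed $J$ and all large $n$ there are random vectors $\theta_1,\dots,\theta_J$ and a random multiset $Y$ of at most $(1-c)n$ points such that*

- *$\theta_i\cdot\theta_j\to\rho^2\mathbf 1\{i=j\}$ in probability;*
- *each $Y-\theta_j$ contains a nearly standard multiset.*

*Then $R\ge\rho$. If each $Y-\theta_j$ contains an exact standard sample, $c=0$ is allowed.*

*Proof.* Realize the $J$ couplings on one probability space, with standard samples $\Xi_1,\dots,\Xi_J$. Add to $Y$ the missing points of each $\theta_j+\Xi_j$, and pad to $n$ points. There is room for this with probability $1-o_n(1)$. Otherwise, truncate.

Let $\mu\sim N(0,s^2I_d)$ be independent of everything else, and give $Y+\mu$ to an estimator. As $s\to\infty$ with $n$ fixed, the total variation distance between the laws of
$$(\mu+\theta_j,\ \Xi_j,\ Y-\theta_j)\qquad\text{and}\qquad(\mu,\ \Xi_j,\ Y-\theta_j)$$
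tends to zero. Apart from the truncation event, the second law describes an admissible experiment. The mean is independent of the noise, and the adversary draws $Y-\theta_j$ from its conditional law given $\Xi_j$.

Fix $r<\rho$, and let $P_n$ be the estimator's worst-case success probability at radius $r$. For $s$ large, its list comes within $r$ of $\mu+\theta_j$ with probability at least $P_n-o_n(1)$, for each $j$.

If $m$ of the $\theta_j$ lie in a ball of radius $r$, their variance gives $r^2\ge\rho^2(1-1/m)-o_{\mathbb P}(1)$. So, with probability tending to one, no such ball contains more than $m_0=\rho^2/(\rho^2-r^2)$ of them. Summing over $j$ gives $\limsup P_n\le Lm_0/J$. Since $J$ is arbitrary, $P_n\to0$. □

### 3.2 Clean fraction one half

Let $g_1,\dots,g_k$ be a standard sample and $Y=\{\pm g_a\}$. For independent fair signs $\epsilon_{ja}$, put
$$\theta_j=\frac2k\sum_a\epsilon_{ja}g_a .$$
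The vectors $\epsilon_{ja}g_a-\theta_j$ form a standard sample, because $I_k-\frac2k\mathbf 1\mathbf 1^\top$ is an orthogonal matrix. Also $\theta_i\cdot\theta_j\to4\delta\,\mathbf 1\{i=j\}$. At $\alpha=1/2$ we have $4\delta=2\nu$, so Lemma 3.1 gives the required bound.

### 3.3 Smaller clean fractions

The next lemma uses the biased Fourier basis. Its multipliers come from the eigenvalues $(-p/q)^i$ of the disjointness operator in the spectral theory of intersecting families; see Friedgut [13].

**Lemma 3.2.** *Let $0<p\le1/2$ and $q=1-p$. Let $A_1,\dots,A_J\subset[N]$ be independent events of probability $p$ under the uniform law. There are vectors $x_1,\dots,x_N$ and pairwise orthogonal vectors $\vartheta_1,\dots,\vartheta_J$ in $\mathbb R^N$ such that each family $(x_a-\vartheta_j)_{a\in A_j}$ is orthonormal and*
$$\|\vartheta_j\|^2=\frac{(\sqrt p+\sqrt q)^2}{p^2N}.$$

*Proof.* For $U\subset[J]$, put
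$$\chi_U=N^{-1/2}\prod_{i\in U}\frac{\mathbf 1_{A_i}-p}{\sqrt{pq}}.$$
These vectors are orthonormal. Let $\tau=q/p\ge1$, and define nonnegative numbers by
$$w_0=0,\qquad w_i^2=1-(-\tau)^{2-i}\quad(i\ge1).$$
The right side is nonnegative because $\tau\ge1$. We have $w_1^2=1+\tau$ and
$$w_i^2+\tau w_{i+1}^2=1+\tau\qquad(i\ge1).\tag{3.1}$$
Let $W$ multiply $\chi_U$ by $w_{|U|}$ and act as the identity on the orthogonal complement of these vectors. Let $x_a$ be the $a$th column of $W$, and set
$$\vartheta_j=\frac{\lambda}{\sqrt N}\,\chi_{\{j\}},\qquad\lambda=\sqrt{1+\tau}\,(1+\sqrt\tau)=\frac{\sqrt p+\sqrt q}{p}.$$

Take $f\in\mathbb R^N$ supported on $A_j$, and write $\hat f(U)=f\cdot\chi_U$. For $j\notin U$ we have $\hat f(U\cup\{j\})=\sqrt\tau\,\hat f(U)$. The pair $U,\,U\cup\{j\}$ thus contributes $(1+\tau)\hat f(U)^2$ to $\|f\|^2$.

Now consider
$$\sum_af_a(x_a-\vartheta_j)=Wf-\lambda\hat f(\emptyset)\chi_{\{j\}}.$$
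For $U\ne\emptyset$, the same pair contributes the same amount to the squared norm of this vector, by (3.1). For $U=\emptyset$ it contributes
$$(w_1\sqrt\tau-\lambda)^2\hat f(\emptyset)^2=(1+\tau)\hat f(\emptyset)^2.$$
The remaining component of $f$ is unchanged. Hence $\|\sum_af_a(x_a-\vartheta_j)\|=\|f\|$ for all such $f$, which is orthonormality. □

For $\alpha<1/2$, choose a rational $p\in(\alpha,1/2)$. Let $N$ be the least multiple of the $J$th power of its denominator with $pN\ge k$. Sets as in Lemma 3.2 then exist, and $N/n\to\alpha/p<1$.

Let $G$ be a $d\times N$ matrix of independent standard normals. Take $Y=\{Gx_a\}$ and $\theta_j=G\vartheta_j$. For each $j$, the vectors $Gx_a-\theta_j$ with $a\in A_j$ are independent standard Gaussians, and
$$\theta_i\cdot\theta_j\to\frac{(\sqrt p+\sqrt q)^2\gamma}{p\alpha}\,\mathbf 1\{i=j\}.\tag{3.2}$$
Apply Lemma 3.1 and let $p\downarrow\alpha$. This proves the lower bounds in Theorems 2.2(a) and 2.1(i).

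## 4 Hidden shifts

This part moves the means further apart, using shifts too weak to be detected within any one clean sample.

### 4.1 An undetectability lemma

For a bounded centered random variable $b$ and an independent standard normal $g$, put
$$\psi(s)=\mathrm{KL}\bigl(\mathcal L(\sqrt s\,b+g)\,\|\,N(0,1)\bigr),\qquad h(s)=-s-\log(1-s)\ge s^2/2.$$

We use the rank-one free-energy formula of Miolane [14]; see also [15]. Let $m,d'\to\infty$ with $d'/m\to\delta'\in(0,\infty)$. Take independent $g_a\sim N(0,I_{d'})$, copies $b_a$ of $b$, and $v\sim N(0,I_{d'}/(\delta'm))$. Then
$$\frac1m\,\mathrm{KL}\bigl(\mathcal L((g_a+b_av)_{a\le m})\,\|\,\mathcal L((g_a)_{a\le m})\bigr)\to\sup_{0\le s<1}\Bigl\{\psi(s)-\frac{\delta'}2h(s)\Bigr\}.\tag{4.1}$$
This is the case of that formula with a Gaussian second factor. Its potential is $\psi(s)+\frac{\delta'}2\{x-\log(1+x)-xs\}$, and we have substituted the stationary value $x=s/(1-s)$.

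**Lemma 4.1.** *Suppose $\psi(s)\le\delta'h(s)/2$ on $[0,1)$. Fix $J$. Let $e_1,\dots,e_J$ be a uniformly random orthonormal frame in $\mathbb R^{d'}$, and let the $b_{ai}$ be copies of $b$, all independent of each other and of the $g_a$. Then the $m$ vectors $g_a+\sum_ib_{ai}e_i$ can be coupled with $m$ independent standard Gaussians so that only $o_{\mathbb P}(m)$ of them differ.*

*Proof.* First use independent copies $v_i$ of $v$ in place of the $e_i$. By Marton's inequality [16], a law at relative entropy $H$ from a product of $m$ factors can be coupled with that product so that the expected number of differing factors is at most $\sqrt{mH/2}$. Together with (4.1), this proves the case $J=1$.

Adding the same independent term $b_{ai}v_i$ to two coupled samples preserves their agreements. Induction therefore gives every fixed $J$.

Finally, let $(e_i)$ be the Gram–Schmidt frame of $(v_i)$. It is uniformly distributed, and $\|e_i-v_i\|=o_{\mathbb P}(1)$. Given the $v_i$ and $b_{ai}$, the two versions of each observation are Gaussians whose means differ by $o_{\mathbb P}(1)$, uniformly in $a$. Couple them maximally. □

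We will take $b=T(B-p)$ with $B\sim\mathrm{Bernoulli}(p)$. In this case
$$\psi(s)\le\tfrac12s^2p^2T^4e^{sT^2},\tag{4.2}$$
$$\psi(s)\le\tfrac e2s^2pT^4,\tag{4.3}$$
$$\psi(s)\le p\bigl\{(sT^2/2-\log(1/p))_++T+1\bigr\}.\tag{4.4}$$

For (4.2), bound relative entropy by the chi-square divergence $\mathbb Ee^{sbb'}-1$, where $b'$ is an independent copy of $b$. Then use $e^x-1-x\le x^2e^{|x|}/2$.

When $sT^2\le1$, (4.3) follows from (4.2). Otherwise it follows from the convexity bound $\psi(s)\le spT^2/2$.

For (4.4), removing the centering only increases the relative entropy. The likelihood ratio is then $1-p+pe^Z$, where $Z\sim N(sT^2/2,sT^2)$ given $B=1$. The term with $B=0$ is nonpositive by Jensen's inequality. For $B=1$, use $\log(1-p+pe^Z)\le1+(Z-\log(1/p))_+$.

### 4.2 Lower bound in the crossover

We add shifts just below the detection threshold for a sparse covariance spike. Thresholds of this kind are studied in [17].

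Assume the hypotheses of Theorem 2.1(ii). Fix $1<t_0<t(2/\kappa)$, put $T^2=(t_0-1)\nu$, and choose a rational $p\in(\alpha,\alpha+\alpha^2)$. Using the objects of Section 3.3 and an independent uniform frame, define
$$Y_a=Gx_a+T\sum_i(\mathbf 1_{A_i}(a)-p)e_i,\qquad\theta_j=G\vartheta_j+qTe_j .$$
For $a\in A_j$,
$$Y_a-\theta_j=G(x_a-\vartheta_j)+T\sum_{i\ne j}(\mathbf 1_{A_i}(a)-p)e_i .$$
Order $A_j$ uniformly at random. The first terms are independent standard Gaussians, independent of the order. The label vectors $(\mathbf 1_{A_i}(a))_{i\ne j}$ are a random arrangement with exact product frequencies. They can therefore be coupled with independent Bernoulli vectors with $O_{\mathbb P}(\sqrt n)$ disagreements.

It remains to check the condition of Lemma 4.1 with $\delta'=\alpha\nu$. If $sT^2\le S/2$, then (4.2) gives, for small $\alpha$,
$$\psi(s)\le\tfrac12s^2p^2T^4\alpha^{-1/2}\le\alpha\nu s^2/4 .$$
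Otherwise $s$ exceeds a fixed $s_0>0$, and (4.4) gives
$$\frac{2\psi(s)}{\alpha\nu}\le\bigl(s(t_0-1)-2/\kappa\bigr)_++o(1)$$
uniformly in $s$. This is eventually below $h(s)$, because $h(s)\ge h(s_0)>0$ and
$$\sup_s\{s(t_0-1)-h(s)\}=t_0-1-\log t_0<2/\kappa .$$

Lemma 3.1 and (3.2) now give
$$R^2\ge\frac{(\sqrt p+\sqrt q)^2\gamma}{p\alpha}+q^2T^2=(t_0+o(1))\,\nu .$$
Let $t_0\uparrow t(2/\kappa)$. □

### 4.3 Lower bound for large samples

Here one pool of points supplies the bulk of every clean sample, and a second pool supplies the extreme tails.

Assume $\nu/S\to0$. Then $M=S+\Lambda\to\infty$. Put
$$\eta=1/M,\qquad u=(\Lambda+\sqrt M)^{1/2},\qquad S'=S+\log(1-2\eta),$$
$$y_0=\sqrt{2S'+u^2},\qquad\rho=y_0-u,\qquad p=\alpha e^{-u^2/2}/\eta,\qquad T=y_0/(1-p).$$
We have $p\to0$ and $T^2=O(M)$. Since $\rho=2S'/(y_0+u)$, we also have $\rho\sim\sqrt{2S+\Lambda}-\sqrt\Lambda$.

Take a uniform frame and set $\theta_j=\rho e_j$. The first pool consists of $\lfloor(1-2\eta)n\rfloor$ standard Gaussian points. The second consists of $\lfloor\eta n\rfloor$ points $g_a+\sum_ib_{ai}e_i$, with $b=T(B-p)$. In the second pool, the coordinate along $e_j$ has a density $f(y)\ge p\,\phi(y-y_0)$.

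Fix $j$ and condition on $e_j$. Accept a point whose $e_j$ coordinate is $y$ with probability
$$\frac{\alpha\,\phi(y-\rho)}{(1-2\eta)\,\phi(y)}\,\mathbf 1\{y\le y_0\}\quad\text{in the first pool},\qquad\frac{\alpha\,\phi(y-\rho)}{\eta f(y)}\,\mathbf 1\{y>y_0\}\quad\text{in the second}.$$
The first expression is at most one because $\rho y_0-\rho^2/2=S'$. The second is at most one because $\phi(y-\rho)\le e^{-u^2/2}\phi(y-y_0)$ for $y>y_0$.

Let $\varepsilon=\bar\Phi(u)$. The first pool yields $(1-\varepsilon)k+o_{\mathbb P}(n)$ independent draws from $N(\theta_j,I_d)$ conditioned on $y\le y_0$. The second yields $\varepsilon k+o_{\mathbb P}(n)$ points whose $e_j$ coordinates follow $N(\rho,1)$ conditioned on $y>y_0$.

The components of the latter points in $e_j^\perp$ are independent of those coordinates and of the acceptance decisions. They have the form in Lemma 4.1, with $\delta'=\alpha\nu/\varepsilon$. Since $e^{-\Lambda}\le\nu$,
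$$pT^4/\delta'\le MT^4e^{-u^2}/\nu=O\bigl(M^3e^{-\sqrt M}\bigr)\to0 .$$
So (4.3) verifies the condition of that lemma.

After $o_{\mathbb P}(n)$ changes, the two accepted groups have the two conditional Gaussian laws. Their sizes match the binomial counts of a true sample up to $o_{\mathbb P}(n)$. Their union, centered at $\theta_j$, is therefore nearly standard. Lemma 3.1 gives $R\ge\rho$. □

## 5 Upper bounds from a reference family

This part shows that all plausible means lie near one affine subspace of bounded dimension. The list is a net in that subspace. Reduction to a low-dimensional subspace also underlies the algorithm of [8]. Here the subspace is spanned by plausible means whose samples cover the data as evenly as possible.

### 5.1 Candidates

Put $\sigma=1+\sqrt\delta$, and for $0<w<1$ let
$$\omega(w)^2=\frac\delta w\;t\!\left(\frac{2w\log(e/w)}{\delta}\right).$$
Fix $w$. With probability tending to one, a standard sample $(\xi_a)$ has the following properties, for a suitable deterministic $o_n(1)$.

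**(P1)** Its mean has norm at most $\sqrt\delta+o_n(1)$, and $k^{-1}\sum_a(\xi_a\cdot e)^2\le\sigma^2+o_n(1)$ for every unit vector $e$.

**(P2)** The mean of any $wk$ or more of its points has norm at most $\omega(w)+o_n(1)$.

Property (P1) follows from the Gaussian operator-norm bound [18]. For (P2), it suffices to consider sets of size $\lceil wk\rceil$. Use $\mathbb P(\chi_d^2>dx)\le e^{-d(x-1-\log x)/2}$ for $x>1$, and a union bound.

Write the data as $x_1,\dots,x_n$. A *candidate* is a pair $(\theta,A)$, with $\theta\in\mathbb Q^d$ and $|A|=k$, such that $(x_a-\theta)_{a\in A}$ satisfies (P1) and (P2). Section 5.5 imposes two more properties.

Moving the true mean by at most $1/n$ changes the law of the clean sample by $o_n(1)$ in total variation. Hence, with probability tending to one, there is a candidate within $1/n$ of the truth whatever the adversary adds. The candidates are countable, so all choices below can be made measurably. If there is no candidate, the estimator returns the origin.

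### 5.2 The reference family

**Lemma 5.1.** *Let $0<\beta\le\alpha/2$ and $J_0=\lceil2/\beta^3\rceil$. There are candidates $(\theta_j,A_j)$, $j\le J_0$, with repetitions allowed, whose coverage $\pi_a=J_0^{-1}\sum_j\mathbf 1_{A_j}(a)$ satisfies*
$$\sum_{a\in A}\frac1{\pi_a+\beta}\le n\qquad\text{for every candidate }(\theta,A).\tag{5.1}$$

*Proof.* Maximize $\sum_a\log(\pi_a+\beta)$ over the finitely many possible coverages. Replace a uniformly chosen $A_j$ by $A$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Maximality gives
$$0\ge\frac1{J_0}\sum_a\frac{\mathbf 1_A(a)-\pi_a}{\pi_a+\beta}-\frac n{J_0^2\beta^2}.$$
Now use $\pi_a/(\pi_a+\beta)\le1-\beta/2$ and $1/(J_0\beta^2)\le\beta/2$. □

By Cauchy–Schwarz, every subset $H$ of a candidate's index set satisfies
$$\frac1{J_0}\sum_j|H\cap A_j|=\sum_{a\in H}\pi_a\ge\frac{|H|^2}n-\beta|H|.\tag{5.2}$$
Let $V$ be the affine span of the $\theta_j$ and the point $k^{-1}\sum_a\pi_ax_a$.

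**Lemma 5.2.** *Suppose that for every data set we can choose an affine subspace $V'\supset V$, of dimension bounded independently of $n$, that lies within $D_0+o_n(1)$ of every candidate mean. Then $R\le D_0$.*

*Proof.* By (5.2), each candidate shares at least $(\alpha/2-o_n(1))k$ indices with some $A_j$. By (P1), the mean of the shared points is at bounded distance from both centers. The projections of all candidate means onto $V'$ thus lie in $J_0$ balls of bounded radius. For any fixed mesh, a net of these balls in $V'$ has bounded size. Return this net, and let the mesh tend to zero. □

For a candidate $(\theta,A)$ at distance $D>0$ from $V$, let $e$ be the unit normal from $V$ toward $\theta$, and put $y_a=(x_a-\theta_1)\cdot e$. Then
$$y_a=(x_a-\theta_j)\cdot e\ \text{ for every }j\le J_0,\qquad y_a=D+(x_a-\theta)\cdot e,\qquad\sum_a\pi_ay_a=0.\tag{5.3}$$
In the next two subsections we omit $o_n(1)$ terms.

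### 5.3 The second-moment bound

Put $\tilde\pi=\pi+\beta\mathbf 1_A$. By (P1) and (5.3),
$$\sum_a\tilde\pi_ay_a^2\le k\sigma^2+\beta k(D+\sigma)^2 .$$
On $A$ we have
$$\frac{(1-\pi)^2}{\pi+\beta}=\frac{(1+\beta)^2}{\pi+\beta}-2-\beta+\pi .$$
Since $\sum_a\pi_a=k$, (5.1) gives
$$\sum_{\tilde\pi_a>0}\frac{(\mathbf 1_A(a)-\pi_a)^2}{\tilde\pi_a}\le(1+\beta)^2n-k .$$
Cauchy–Schwarz now yields
$$D-\sqrt\delta\le\frac1k\sum_a(\mathbf 1_A(a)-\pi_a)y_a\le\sqrt{(1+\beta)^2/\alpha-1}\;\bigl\{\sigma+\sqrt\beta\,(D+\sigma)\bigr\}.$$
For small $\beta$, solve for $D$ and apply Lemma 5.2. Letting $\beta\downarrow0$, we obtain
$$R\le\sqrt\delta+\sqrt{1/\alpha-1}\,(1+\sqrt\delta).$$
As $\delta=\alpha\nu$, this completes the proof of Theorem 2.2(a). □

### 5.4 The overlap bound

Fix $0<\eta<1/3$, and take $\beta=\eta\alpha$ and $w=(1-3\eta)\alpha$. By (P1) and Chebyshev's inequality, the set
$$H=\{a\in A:y_a\ge D-\sigma/\sqrt\eta\}$$
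has at least $(1-\eta)k$ elements. By (5.2), it shares at least $wk$ indices with some $A_j$. Applying (P2) to that reference sample gives $D\le\omega(w)+\sigma/\sqrt\eta$.

Now let $\alpha\to0$. Concavity of $t$ gives
$$\omega(w)^2\le\frac{1+o(1)}{1-3\eta}\,\nu\,t(2S/\nu).$$
Also $\sigma^2\le2+2\alpha\nu$, which is negligible compared with $\nu\,t(2S/\nu)\ge\nu+2S$. Letting $\eta\downarrow0$, we conclude that
$$R^2\le(1+o(1))\,\nu\,t(2S/\nu)\qquad\text{as }\alpha\to0,\text{ uniformly in }\gamma.\tag{5.4}$$

This completes Theorem 2.1(ii). For part (i), pass to a subsequence. Use (5.4) if $\alpha\to0$, and Theorem 2.2(a) if $\alpha$ stays bounded below. Inequality (5.4) also completes part (iii) when $\Lambda/S\to0$, since its right side is then asymptotic to $2S$.

### 5.5 The tail bound

After passing to a subsequence, the remaining case of part (iii) has $\Lambda\ge cM$ for a fixed $c>0$, where $M=S+\Lambda=\log(1/\delta)\to\infty$. Put
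$$\eta=1/M,\qquad u=(\Lambda-\sqrt M)^{1/2},\qquad\varepsilon=\bar\Phi(u),\qquad z=\sqrt{2S+12\eta+u^2},\qquad K=\lceil1/\delta\rceil .$$
Then $\nu/\varepsilon^2=O(Me^{-\sqrt M})$. For large $M$, a standard sample has two further properties with probability tending to one. Here $C$ is universal.

**(P3)** For every unit vector $e$, at least $(1-\eta)\varepsilon k$ points satisfy $\xi_a\cdot e>u$.

**(P4)** For all orthonormal $e_1,\dots,e_K$ and all weights $v_a\in[0,1]$,
$$\frac1K\sum_{i\le K}\sum_av_a\mathbf 1\{\xi_a\cdot e_i>z+\eta\}\le(1+\eta)\bar\Phi(z)\sum_av_a+CM^2d .$$

Property (P3) follows from the VC bound [18], under which all halfspace frequencies are accurate to $O(\sqrt\delta)$. This is $o(\eta\varepsilon)$.

For (P4), integration over level sets reduces the claim to weights in $\{0,1\}$. Take a net of orthonormal frames with mesh $\zeta=\eta\sqrt\delta$ in the distance $\max_i\|e_i-e_i'\|$, and with at most $(3/\zeta)^{dK}$ elements. By (P1), moving a direction by $\zeta$ changes at most $5d$ projections by more than $\eta$.

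For fixed weights and a fixed frame, the number $N'$ of weighted projections above $z$ is binomial. Since $e^\eta-1\le\eta(1+\eta)$,
$$\mathbb P\{N'\ge(1+\eta)\mathbb EN'+x/\eta\}\le e^{-x}.$$
Take $x=k+dK\log(3/\zeta)$, and apply a union bound over the net and the $2^k$ weight vectors. Because $x/(\eta K)=O(M^2d)$, this proves (P4).

Require (P3) and (P4) of all candidates, and set $\beta=\eta\alpha\varepsilon$ and $D_0=z+\eta-u$. Starting from $V$, repeatedly adjoin a candidate mean at distance greater than $D_0$ from the current affine subspace. We claim that this stops before $K$ steps.

Suppose otherwise. The successive unit normals $e_1,\dots,e_K$ are orthonormal and perpendicular to $V$. Put $y_{ai}=(x_a-\theta_1)\cdot e_i$. By (P3), the $i$th adjoined candidate has at least $(1-\eta)\varepsilon k$ indices with $y_{ai}>z+\eta$. By (5.1),
$$\sum_a\frac{\pi_a}{\pi_a+\beta}\mathbf 1\{y_{ai}>z+\eta\}\ge(1-\eta)\varepsilon k-\beta n=(1-2\eta-o_n(1))\,\alpha\varepsilon n .$$

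Apply (P4) to each reference sample with $v_a=\beta/(\pi_a+\beta)$. Average over the reference samples and divide by $\beta$. The average over $i$ of the left side above is then at most
$$(1+\eta)\bar\Phi(z)\,n+CM^2d/\beta .$$
Dividing by $\alpha\varepsilon n$ gives
$$1-2\eta-o_n(1)\le(1+\eta)\frac{\bar\Phi(z)}{\alpha\,\bar\Phi(u)}+\frac{CM^3\nu}{\varepsilon^2}.$$
The last term is $o(\eta)$. Also $\bar\Phi(z)/\bar\Phi(u)\le e^{-(z^2-u^2)/2}=\alpha e^{-6\eta}$. The right side is therefore at most $1-5\eta+o(\eta)$, a contradiction.

Lemma 5.2 gives
$$R\le D_0=\frac{2S+12\eta}{z+u}+\eta\sim\frac{2S}{\sqrt{2S+\Lambda}+\sqrt\Lambda}.$$
This completes Theorem 2.1. □

## 6 Uniform rates and short lists

This part proves the remaining assertions of Theorem 2.2.

*Proof of Theorem 2.2(b).* Every sequence of parameters has a subsequence that either falls under Theorem 2.1 or stays in a compact subset of $(0,1/2]\times(0,\infty)$. In the first case, each of the three formulas gives $R^2\asymp\nu+S^2/(S+\Lambda)$. In the second, part (a) bounds $R$ away from zero and infinity. The ratio of the two sides therefore cannot tend to zero or infinity along any sequence. □

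*Proof of Theorem 2.2(c).* The lower bound follows from part (a). The upper bound is the resilience argument of [6].

Use (P2) with $w=\alpha/2$. Among $J=L+1$ index sets of size $k$, Cauchy–Schwarz gives
$$\sum_{i\ne j}|A_i\cap A_j|\ge(Jk)^2/n-Jk .$$
So two of the sets share at least $(k/n-1/J)k$ indices, which exceeds $wk$ for large $n$. By (P2), the corresponding means are within $2\omega(w)+o_n(1)$ of each other.

A maximal family of candidate means separated by more than this distance thus has at most $L$ members. It comes within that distance of every candidate. Finally, $t(x)\le2+2x$ gives $\omega(\alpha/2)^2\le4\{\nu+\log(2e/\alpha)\}$. □

## 7 Verification and literature

No proof depends on numerical computation. Apart from textbook Gaussian and VC estimates, the external inputs are formula (4.1) and Marton's inequality. They are used only in Section 4, so Theorems 2.1(i), 2.2(a) and 2.2(c) do not depend on them.

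The three formulas agree where their regimes meet. For small $\alpha$, the expression $t(2/\kappa)\nu$ approaches $\nu$ as $\kappa\to\infty$ and $2S$ as $\kappa\to0$. As a separate check, two samples in Lemma 3.2 share $p^2N$ points, which limits the squared distance between their centers to $4/(p^2N)$. The construction gives $2(\sqrt p+\sqrt q)^2/(p^2N)$, with equality at $p=1/2$.

The results have the following limits.

- The limit in $n$ is taken before the limit in $(\alpha,\gamma)$. At a fixed pair $(\alpha,\gamma)$ we obtain the bounds of Theorem 2.2, and no exact formula.
- The lists that attain the sharp constants are bounded in $n$ and $d$ but long. For lists of size $O(1/\alpha)$, the upper bound loses a constant factor in regimes (i) and (ii), and it does not decrease with $\Lambda$ in regime (iii).
- The estimators search over all candidates.
- The lower bounds use an adversary who sees the clean sample, and we make no such claim for independent contamination. Adaptive and oblivious adversaries can require different sample sizes [11], although on finite domains they are polynomially equivalent [12].

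## Statements and Declarations

**AI assistance.** The results and text were produced by an AI model and have not been independently refereed.

## References

[1] S. Schubr. Exact minimax risk at the breakdown boundary under Huber contamination. Luminary Oddities, November 2026.

[2] T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283, 2026.

[3] A. Hammami. Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints. arXiv:2612.01712, 2026.

[4] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 47–60, 2017.

[5] I. Diakonikolas, D. M. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 1047–1060, 2018. arXiv:1711.07211.

[6] J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

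[7] Z. Chen, S. Compton, D. M. Kane and J. Li. High-accuracy list-decodable mean estimation. arXiv preprint, 2025.

[8] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

[9] K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

[10] I. Diakonikolas, D. M. Kane and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.

[11] C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.

[12] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2031–2042, 2025. arXiv:2410.13548.

[13] E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica* 28:503–528, 2008.

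[14] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

[15] J. Barbier, N. Macris and L. Miolane. The layered structure of tensor estimation and its mutual information. *Allerton Conference*, 2017.

[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32:445–446, 1986.

[17] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics* 46:2416–2451, 2018.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
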